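# How Much Must a Classifier Explain? The Exact Error Law of Multiclass Tandem Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that advises a human can be modeled as the first node of a tandem detection network, and its explanation as a message with $k$ levels. We ask how many levels the team needs in order to approach the error $e_\infty$ of a decision maker who sees both parties' information. For $m$ classes and conditionally independent observations, we study the largest $\alpha$ such that the team's error is always $O(e_\infty^\alpha)$. We prove that $\alpha=1-1/r$ for an integer $r$, which is determined by an extremal problem on maximal independent sets. A positive power requires exactly the Moon–Moser number of levels, about $3^{m/3}$. A black box that reports only a label therefore has no such guarantee once there are five classes. For every even $m$ and every $r\ge3$, exactly $r^{m/2}$ levels are necessary and sufficient for the power $1-1/r$. For odd $m$, the number of levels has order $r^{(m-1)/2}$.

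## 1. Introduction

"A wealth of information creates a poverty of attention" (Simon, 1971).

When a human makes the final decision, a learned model is useful only through what it communicates. Varshney et al. (2018) formalized this with a two-node tandem network. The model quantizes its observation, and the human fuses the result with a private observation. A black box sends a class label, while an interpretable model sends a message with more levels. They argued through Chernoff information that additional levels reduce the team's error. They treated two classes and expected the multiclass problem to behave in the same way.

This leaves open how much is lost with a black box, and how many levels recover the loss. In high-stakes applications the errors are small, so the comparison should be relative. A guarantee of one percent additional error says little when the pooled information supports an error of one in a million.

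In this paper, we compare the best error $e_k$ with $k$ levels to the centralized Bayes error $e_\infty$. Let $\alpha(m,k)$ be the best power in a bound $e_k=O(e_\infty^{\alpha})$ that holds for all $m$-class problems. For every even $m$, we prove

$$
\alpha(m,k)=
\begin{cases}
0, & k<M(m),\\
1/2, & M(m)\le k<3^{m/2},\\
1-1/\lfloor k^{2/m}\rfloor, & k\ge 3^{m/2},
\end{cases}
\tag{1}
$$

where $M(m)\approx3^{m/3}$ is the largest number of maximal independent sets in a graph on $m$ vertices. The threshold $M(m)$ is also exact for odd $m$. We find the whole function for $m=3$, and the order of $1-\alpha(m,k)$ for every $m$.

With two classes, a black box guarantees the square root of the centralized error, and $k$ levels guarantee the power $1-1/k$. With five or more classes, a black box guarantees no positive power at all.

The messages that attain (1) have a simple form: they give each class one of $r$ grades of plausibility. There are $r^m$ ways to assign the grades. Our main technical result is that, for $r\ge3$, a codebook of at most $r^{m/2}$ assignments always suffices.

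## 2. Problem Setup

The label $Y\in\{1,\ldots,m\}$, $m\ge2$, has prior probabilities $\pi_i>0$. The machine observes $X_1$ and the human observes $X_2$. Given $Y=i$, these are independent, with densities $p_i$ and $q_i$ on arbitrary measure spaces. We work in the population setting, so all distributions are known.

The machine sends $U=\gamma(X_1)\in\{1,\ldots,k\}$, and the human decides $\hat y(U,X_2)$. Let $e_k$ be the infimum of the error probability over $\gamma$ and $\hat y$. Randomization does not lower this infimum. Let $e_\infty$ be the Bayes error given $(X_1,X_2)$. Define

$$
\alpha(m,k)=\sup\{\alpha\ge0:\ \text{for some } K,\ e_k\le K e_\infty^{\alpha}\text{ in every $m$-class problem}\}.
$$

The case $k=m$ includes every black box that reports a label.

The answer involves the following counting problem. A *grade vector* is an element $z\in\{0,\ldots,r-1\}^m$. A *conflict* is a tuple $(i,a,j,b)$ with $i\ne j$ and $1\le a,b\le r-1$. Given a list of conflicts, $z$ is *feasible* if no listed conflict has both $z_i\ge a$ and $z_j\ge b$. Let $N(m,r)$ be the largest possible number of coordinatewise maximal feasible vectors.

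Clearly $N(m,1)=1$. For $r=2$, the conflicts are the edges of a graph, and the maximal feasible vectors are its maximal independent sets. The theorem of Moon and Moser (1965) gives

$$
N(m,2)=M(m)=
\begin{cases}
3^{m/3}, & m\equiv0\pmod 3,\\
4\cdot3^{(m-4)/3}, & m\equiv1\pmod 3,\\
2\cdot3^{(m-2)/3}, & m\equiv2\pmod 3.
\end{cases}
\tag{2}
$$

## 3. Performance Characterization

We first prove an inequality for maximal independent sets and use it to evaluate $N(m,r)$. We then show that $N(m,r)$ is exactly the number of levels needed for the power $1-1/r$. That argument, Theorem 2, can be read independently of the counting.

A *chained graph* is a finite graph whose vertices are partitioned into independent sets, called *chains*. Each chain $i$ is ordered from a bottom $\bot_i$ to a top $\top_i$, so that the neighborhood of a vertex contains the neighborhoods of all vertices below it. The *range* $r_i$ of the chain is its number of vertices plus one. A chain of range 2 is a *singleton*, and we identify it with its vertex.

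An edge is *heavy* if it joins two singletons and lies in a triangle. Let $h(G)$ count the heavy edges and $\operatorname{mis}(G)$ the maximal independent sets. Put

$$
\Phi(G)=\prod_i\sqrt{r_i},\qquad \beta=\frac5{\sqrt{24}}=1.0206\ldots
$$

**Lemma 1.** *Every chained graph satisfies $\operatorname{mis}(G)\le\beta^{h(G)}\Phi(G)$.*

*Proof.* Let $G$ be a counterexample with the fewest vertices. Induced subgraphs inherit the chains, with empty chains discarded. We use three elementary facts.

- Passing to an induced subgraph does not increase $\operatorname{mis}$. A maximal independent set that avoids some vertices remains maximal when they are deleted.
- Every maximal independent set contains a given vertex $v$ or a neighbor of $v$.
- A maximal independent set containing $v$ contains all vertices below $v$. The number of such sets is $\operatorname{mis}(G/v)$, where $G/v$ is obtained by deleting $v$, the vertices below it, and its neighbors.

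For a proper induced subgraph $H$, put $\rho(H)=\Phi(H)/\Phi(G)$ and define its *cost* $c(H)$ by

$$
\operatorname{mis}(H)=c(H)\rho(H)\,\beta^{h(G)}\Phi(G).
$$

Call $c(H)\rho(H)$ the *share* of $H$. Whenever $\operatorname{mis}(G)\le\sum_t\operatorname{mis}(H_t)$, the shares of the $H_t$ must sum to more than 1. By minimality,

$$
c(H)\le\beta^{h(H)-h(G)}. \tag{3}
$$

A singleton of $H$ is *new* if it is not a singleton of $G$. A heavy edge of $H$ is *new* if it has a new endpoint. The exponent in (3) is at most the number of new edges.

Draw an *arc* $i\to j$ between chains if $\bot_i$ has a neighbor in $j$. Equivalently, $\top_j$ is adjacent to all of $i$. Set

$$
\Pi_j=\prod_{i\to j}r_i,
$$

and write $\Pi_j(H)$ for the same product computed in $H$. In $G$, a chain $l$ of range at least 3 *owns* a singleton $s$ if $l\to s$. In that case also $s\to l$. A singleton of $G$ without an owner is *free*.

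The plan is to show that the product of the ranges entering a chain is small, while most chains have two outgoing arcs. Double counting then leaves only a few small configurations.

**Step 1: bounds on costs.** Suppose a singleton $x$ of $H$ has $\Pi_x(H)\ge6$. Obtain $H'$ by deleting $x$ and all its in-neighbors. Then $\operatorname{mis}(H)\le\operatorname{mis}(H-x)+\operatorname{mis}(H')$. Since $1/\sqrt2+1/\sqrt{12}<1$,

$$
c(H)\le\max\{c(H-x),c(H')\}. \tag{4}
$$

Neither deletion creates a singleton. We draw two consequences.

**(C1)** If $H$ has $n$ new singletons, then $c(H)\le\beta^{2n}$.

Indeed, if a new singleton has $\Pi_x(H)\ge6$, use (4) and induction on $n$. Otherwise each new singleton has at most two singleton neighbors, and (3) applies.

**(C2)** Suppose that all new edges of $H$ contain the new singleton $x$, and that every owned singleton adjacent to $x$ in $H$ has an owner that is intact in $H$. If $c(H)>1$, then the in-neighbors of $x$ in $H$ are one or two singletons. Moreover $c(H)\le\beta^d$, where $d\ge1$ counts those that are free or new.

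To see this, note first that (4) forces $\Pi_x(H)\le5$. Each owned neighbor $s$ of $x$ has $\Pi_s(H)\ge6$. Apply (4) to these neighbors in turn. Each graph $H'$ lacks $x$ and has cost at most 1, and the last remaining graph has at most $d$ new edges. Thus $1<c(H)\le\beta^d$. In particular $x$ has a singleton in-neighbor, and $\Pi_x(H)\le5$ gives the rest.

**Step 2: incoming arcs.** The graph $G$ has no isolated vertex. Deleting one from a chain of range $r$ would preserve $\operatorname{mis}$, with share at most $\sqrt{1-1/r}$ if $r\ne3$ and at most $\beta^2\sqrt{2/3}<1$ if $r=3$. Hence every chain has an outgoing arc.

Split the maximal independent sets according to whether they contain $\top_j$. To count those that do, delete $j$ and its in-neighbors. This gives

$$
1<c(G-\top_j)\sqrt{1-1/r_j}+\frac1{\sqrt{r_j\Pi_j}}.
$$

Unless $j$ is an owner of range 3, the cost here is at most 1. Then $\Pi_j<(\sqrt{r_j}+\sqrt{r_j-1})^2<4r_j-2$, so

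$$
\Pi_j\le4r_j-3. \tag{5}
$$

If $r_j=3$ and $j$ owns exactly one singleton, the cost is at most $\beta$, which gives $\Pi_j<12$. If it owns more, the cost is at most $\beta^2$, which gives $\Pi_j<15$. By divisibility, in these two cases,

$$
\Pi_j\le10\quad\text{and}\quad\Pi_j\le12,\quad\text{respectively}. \tag{6}
$$

By (5), a singleton has at most two singleton neighbors. Also, an owned singleton has exactly one in-neighbor, its owner, whose range is at most 5.

**Step 3: lone arcs.** Call $i\to j$ *lone* if it is the only arc leaving $i$. The neighbors of $\bot_i$ are then the top $b$ vertices of $j$, for some $b\ge1$. Let $u$ be the lowest of them. Every maximal independent set contains $\bot_i$ or $u$.

Let $H_1=G/\bot_i$. Obtain $H_2$ by deleting chain $i$, the vertex $u$, and the vertices below $u$. Then $G/u$ is an induced subgraph of $H_2$. With $\xi=1/r_i$, $\zeta=b/r_j$ and $c_t=c(H_t)$, we have

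$$
1<c_1\sqrt{(1-\xi)(1-\zeta)}+c_2\sqrt{\xi\zeta}. \tag{7}
$$

By Cauchy–Schwarz, $c_1>1$ or $c_2>1$. The possible new singletons of $H_1$ are $\top_i$, when $r_i=3$, and $\bot_j$, when $r_j=b+2$. The only possible new singleton of $H_2$ is $\top_j$, when $b=2$.

**(L1)** The only chain entirely adjacent to $u$ is $i$.

Otherwise we could delete another chain from $H_2$. By (C1), the second term of (7) could then be replaced by $\frac34\sqrt{\xi\zeta}$, since $\beta^2/\sqrt2<3/4$. Also $c_1\le\kappa_i\kappa_j$, where each factor is $\beta^2$ if that chain becomes a new singleton of $H_1$, and is 1 otherwise. By Cauchy–Schwarz, the square of the resulting sum is at most

$$
\left(\kappa_i^2(1-\xi)+\tfrac34\xi\right)\left(\kappa_j^2(1-\zeta)+\tfrac34\zeta\right).
$$

If $\kappa_i>1$ then $\xi=1/3$, and if $\kappa_j>1$ then $\zeta\ge1/3$. Since $\frac23\beta^4+\frac14<1$, both factors are below 1, a contradiction.

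It follows that $\bot_j$ has no singleton neighbor in $G$ except possibly $i$, so $j$ owns no other singleton. If $b=1$, then $i$ is the only in-neighbor of $j$. Also, only one lone arc enters $j$: given two, the one whose vertex $u$ is at least as high would violate (L1).

The owner of any owned singleton that survives in $H_1$ or $H_2$ is therefore intact, and all new edges of $H_1$ contain $\top_i$. So (C2) yields the following.

**(L2)** If $c_2>1$, then $b=2$ and the in-neighbors of $j$ other than $i$ are one or two singletons. Moreover $c_2\le\beta^d$, where $d\ge1$ counts the free ones.

**(L3)** If $c_1>1$, then $r_i=3$ and the in-neighbors of $\top_i$ in $H_1$ are one or two singletons. Moreover $c_1\le\beta^d$, where $d\ge1$ counts the free or new ones.

Call a chain a *gadget* if it has range 3 and its in-neighbors are exactly two free singletons and one singleton that it owns. Let $W$ consist of all chains except the free singletons, the gadgets, and the singletons owned by gadgets. By these definitions and Step 2, no arc leaves $W$.

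Consider a lone arc $i\to j$ in $W$. We claim that $r_i,r_j\ge3$.

- If $r_i=2$, then $j$ owns $i$, $b=r_j-1$ and $c_1\le1$. By (L2), $r_j=3$, and (7) reads $1+\sqrt2c_2>\sqrt6$. This forces $c_2>\beta$, so $j$ is a gadget.
- If $r_j=2$, then $i$ owns $j$ and $c_2\le1$. By (L3), $r_i=3$, and (7) reads $\sqrt2c_1+1>\sqrt6$. In the same way, $i$ is a gadget.

Both conclusions contradict membership in $W$. The lone arcs in $W$ now fall into three types.

*Type A: $c_1\le1$.* Here (L2) applies. By the arithmetic–geometric mean inequality, (7) gives $\xi+\zeta<2c_2\sqrt{\xi\zeta}$, that is,

$$
\frac{1+t}{2\sqrt t}<c_2,\qquad t=\frac{2r_i}{r_j}.
$$

The left side increases for $t\ge1$, equals $\beta$ at $t=3/2$, and exceeds $\beta^2$ at $t=2$. Therefore

$$
r_j>r_i,\qquad\text{and}\qquad r_j>\tfrac43r_i\ \text{ if $j$ has an owned in-neighbor}. \tag{8}
$$

*Type B: $c_1>1$ and $j\not\to i$.* By (L3), $r_i=3$ and the in-neighbors of $i$ are at most two singletons, at least one of them free.

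*Type C: $c_1>1$ and $j\to i$.* Again $r_i=3$. Whatever remains of $j$ in $H_1$ is an in-neighbor of $\top_i$, so (L3) gives $r_j-b\le2$. If $r_j-b=1$, the right side of (7) is at most

$$
\beta^2\,\frac{\sqrt2+\sqrt{r_j-1}}{\sqrt{3r_j}}<0.99.
$$

If $r_j-b=2$ and $r_j\ge5$, it is at most $(2\beta^2+\sqrt{r_j-2})/\sqrt{3r_j}<0.99$. Thus $(r_j,b)$ is $(3,1)$ or $(4,2)$.

In Type C, the chain $j$ has a second outgoing arc. Otherwise $\top_i$ would be the only neighbor of $\bot_j$, and (L1) applied to $j\to i$ would show that $\top_i$ has no singleton neighbor in $G$. Then $H_1$ would have no new edge, contradicting $c_1>1$.

Finally, if $r_j=4$ in Type C, then $j$ has no out-neighbor of range 4. The top of such a chain could be deleted from $H_2$, giving total share at most $\beta^2(1/\sqrt3+1/\sqrt8)<1$.

**Step 4: double counting.** Put $\omega=16/9$. We give each arc within $W$ a weight, and write $\operatorname{in}(l)$ and $\operatorname{out}(l)$ for the products of the weights entering and leaving $l$.

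- An arc from an owner to its singleton has weight $\omega$, and the reverse arc has weight 1. Every other arc from a singleton has weight $\omega$.
- A Type A arc $i\to j$ has weight $r_i^2$.
- For a Type C arc $i\to j$, the reverse arc has weight 1. The arc itself has weight $\operatorname{in}(i)$, which is 1 or $\omega$ by (L3).
- Every remaining arc has weight equal to the range of its tail.

Only Type A arcs have weight larger than the range of the tail. We verify that $\operatorname{in}(l)\le\operatorname{out}(l)$ for every $l\in W$.

1. *Singletons.* A singleton has at least two outgoing arcs, so $\operatorname{in}=\omega\le\operatorname{out}$.

2. *Owners.* An owner has at least two outgoing arcs, and by (L1) no lone arc of $W$ enters it. Suppose it owns one singleton. For ranges 3, 4 and 5, (5) and (6) bound $\operatorname{in}$ by 5, 6 and 8, each less than $\omega r_l\le\operatorname{out}$.

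   Suppose it owns at least two. If $r_l\le4$, then $\operatorname{in}\le3<\omega^2\le\operatorname{out}$. If $r_l=5$ and there is a third outgoing arc, then $\operatorname{in}\le4<\omega^3\le\operatorname{out}$. In the remaining case, $\bot_l$ has just two neighbors, the singletons $s$ and $s'$. The sets containing $\bot_l$, containing $s$, or containing $s'$ but not $s$ have total share at most $1/\sqrt5+1/\sqrt{10}+1/\sqrt{20}<1$, which is impossible.

3. *Tails of Type B or C arcs.* In Type B, $\operatorname{in}\le\omega<3=\operatorname{out}$. In Type C, equality holds by definition.

4. *The head $j$ of a Type C arc $i\to j$.* Here $\operatorname{out}(j)\ge r_j$. If $r_j=3$, then $b=1$ and $\operatorname{in}(j)\le\omega<3$.

   Let $r_j=4$. If $\operatorname{in}(i)=\omega$, then $c_1\le\beta$. Since $\beta/\sqrt3+1/\sqrt6<1$, (7) gives $c_2>1$, and (L2) gives $\operatorname{in}(j)\le\omega^2<4$. If $\operatorname{in}(i)=1$, then (5) gives $\operatorname{in}(j)\le4$, and equality requires an in-neighbor of range 4.

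5. *All other chains.* These have $\operatorname{out}(l)\ge r_l^2$. If a Type A arc enters $l$, then (L2) and (8) give $\operatorname{in}(l)<r_l^2$. Otherwise $\operatorname{in}(l)\le4r_l-3\le r_l^2$, and the last inequality is strict unless $r_l=3$.

Since $\prod_{l\in W}\operatorname{in}(l)=\prod_{l\in W}\operatorname{out}(l)$, equality holds at every chain. This excludes owners and their singletons, arcs of Types A and B, and Type C arcs with head of range 3. Any chain of range 4 must be a Type C head with an in-neighbor of range 4. That in-neighbor would also be a Type C head, contrary to the last paragraph of Step 3.

Thus every chain in $W$ has range 3, exactly two out-neighbors, and exactly two in-neighbors, all in $W$. In particular, none of its vertices has a singleton neighbor.

**Step 5: $W$ is empty.** Suppose otherwise, and measure shares in units of $1/\sqrt{27}$. For a top $v$ in $W$, the share of $G/v$ is at most 1 unit. For a bottom $v$ of degree 2, 3 or 4, it is at most $2\sqrt2\beta^3$, $2\beta$ or $\sqrt2$ units, respectively.

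Choose a bottom $v$ in $W$ of least degree. Every maximal independent set contains $v$ or its lowest neighbor in one of its two out-neighbors. For degrees 2, 3 and 4, the total number of units is at most

$$
2\sqrt2\beta^3+2,\qquad4\beta+1,\qquad3\sqrt2,
$$

respectively. Each is less than $5.1<\sqrt{27}$, a contradiction.

**Step 6: the remaining graph.** Now $G$ consists of free singletons, gadgets, and their singletons. For a gadget $l$ with singleton $s$, the prescribed in-neighbors of all chains imply that $\bot_l$ is adjacent only to $s$, and $s$ only to $\bot_l$ and $\top_l$. In particular, deleting a gadget top creates no new edge.

Let a free singleton $p$ be adjacent to $a\le2$ free singletons and $g$ gadget tops. It has no other neighbors. We have $a+g\ge2$, because a lone arc from $p$ would have $b=1$, contradicting (L2) and (L3). Put $\Lambda(p)=2^a(3/2)^g$. The share of $G/p$ is at most $1/\sqrt{2\Lambda(p)}$. For a gadget $l$, the share of $G/\top_l$ is at most $1/\sqrt{24}$.

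Suppose that $p$ is adjacent to $\top_l$ and $\Lambda(p)\ge9/2$. Every maximal independent set contains the singleton of $l$, or both $\bot_l$ and $p$, or $\bot_l$ but not $p$. The corresponding shares sum to at most

$$
\frac1{\sqrt6}+\frac16+\frac\beta{\sqrt6}<1,
$$

which is impossible. Hence $(a,g)$ is one of $(0,2)$, $(0,3)$, $(1,1)$ and $(2,0)$.

Since $G$ is nonempty, it has a free singleton. Choose one, $p$, with least $\Lambda(p)$. The shares of $G/v$, over $v=p$ and its neighbors, sum to at most

$$
\frac{a+1}{\sqrt{2\Lambda(p)}}+\frac g{\sqrt{24}}.
$$

This is below 1 for $(0,2)$ and $(0,3)$. It equals $\beta$ for $(1,1)$ and $3/\sqrt8<\beta^3$ for $(2,0)$. In these last two cases, $p$ has a singleton neighbor $q$ and one other neighbor $q'$.

If $q$ and $q'$ are adjacent, all three branches lose at least one heavy edge in case $(1,1)$, and at least three in case $(2,0)$. By (3), the total share is at most 1.

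If they are not adjacent, the branch for $q'$ need only count sets avoiding $q$, so we may delete $q$ there. The totals become at most $2/\sqrt6+1/\sqrt{48}<1$ and $2/\sqrt8+1/4<1$. Every case is contradictory. ∎

*Remark.* The constant $\beta$ cannot be lowered. Attach a path of two edges to one vertex of a triangle, and let that vertex and the end of the path form a chain. The ranges are $3,2,2,2$, one edge is heavy, and there are five maximal independent sets.

**Theorem 1.** *Let $r\ge3$. If $m$ is even, then $N(m,r)=r^{m/2}$. If $m$ is odd, then*

$$
(2r-1)\,r^{(m-3)/2}\le N(m,r)\le\min\{\sqrt r,\,2m\}\,r^{(m-1)/2}.
$$

*Moreover, $N(3,r)=2r-1$.*

*Proof.* Given a list of conflicts, form a graph on the pairs $(i,a)$ with $1\le a\le r-1$. Join $(i,a)$ and $(j,b)$, for $i\ne j$, when setting $z_i=a$ and $z_j=b$ violates a conflict. This is a chained graph with $m$ chains of range $r$. Its maximal independent sets are the sets $\{(i,a):a\le z_i\}$ with $z$ maximal feasible. It has no singletons, so Lemma 1 gives $N(m,r)\le r^{m/2}$ for every $m$.

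The constraint $z_1+z_2\le r-1$ has $r$ maximal solutions. The constraints

$$
z_1+z_3\le r-1,\qquad z_2+z_3\le r-1,\qquad\min(z_1,z_2)=0
$$

have $2r-1$. Each constraint is a list of conflicts. Using disjoint pairs, together with one triple when $m$ is odd, gives the lower bounds.

For the remaining upper bounds, let $f_{ij}(b)$ be the largest value of $z_i$ compatible with $z_j=b$. This function is nonincreasing, and $z$ is maximal feasible exactly when

$$
z_i=\min_{j\ne i}f_{ij}(z_j)\quad\text{for all }i.
$$

Let $m$ be odd. For each maximal $z$, choose a minimizing index $\sigma(i)$ for every $i$. If $\sigma$ misses an index $l$, then $z$ is determined by its other coordinates, and these form a maximal vector of the system without $l$.

Otherwise $\sigma$ is a permutation, and it has a cycle of odd length $c\ge3$. The composition of the maps $f_{i\sigma(i)}$ around this cycle is nonincreasing, so it has at most one fixed point. The cycle therefore determines the values of $z$ on it. The remaining coordinates form a maximal vector of the remaining system. Hence

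$$
N(m,r)\le\sum_{c\text{ odd}}m^c\,r^{(m-c)/2}.
$$

For $r\ge2m^2$, this is at most $2m\,r^{(m-1)/2}$. For $r<2m^2$, the same bound follows from $N(m,r)\le r^{m/2}$.

For $m=3$, regard each maximal vector as an edge $(z_1,z_2)$ of a bipartite graph on $2r$ vertices. Label the vertices on the two sides by the values of $f_{31}$ and $f_{32}$. Then $z_3$ is the smaller label on the edge. On a cycle, the two edges at a vertex of least label would be distinct maximal vectors that agree in two coordinates, which is impossible. The graph is a forest and has at most $2r-1$ edges. ∎

**Theorem 2.** *Let $m\ge2$ and $r\ge1$.*

*(a) If $k\ge N(m,r)$, then every $m$-class problem satisfies*

$$
e_k\le r\,m(m-1)^2\,e_\infty^{\,1-1/r}.
$$

*(b) If $k<N(m,r+1)$, then there is $c>0$ such that, for each $\delta\in(0,1)$, some problem with finite alphabets and a uniform prior has $e_\infty\le\delta^r$ and $e_k\ge c\,\delta^{r-1}$.*

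*Proof.* (a) For $i\ne j$, define

$$
L_{ij}(x_1)=\frac{p_j(x_1)}{p_i(x_1)+p_j(x_1)},\qquad
R_{ij}(x_2)=\frac{\pi_jq_j(x_2)}{\pi_iq_i(x_2)+\pi_jq_j(x_2)},
$$

reading $0/0$ as $1/2$. Say that $j$ *beats* $i$ at $(x_1,x_2)$ if $L_{ij}+R_{ij}>1$, or if equality holds and $j<i$. At every point, exactly one of any two classes beats the other.

Where $p_iq_i>0$, the sign of $L_{ij}+R_{ij}-1$ is that of $\pi_jp_jq_j-\pi_ip_iq_i$. Thus the Bayes rule that breaks ties toward smaller indices errs almost surely when $Y=i$ and $j$ beats $i$.

Write $\mathbb P_i$ for probability given $Y=i$, and introduce the p-values

$$
A_{ij}(x_1)=\mathbb P_i\{L_{ij}(X_1)\ge L_{ij}(x_1)\},\qquad
B_{ij}(x_2)=\mathbb P_i\{R_{ij}(X_2)\ge R_{ij}(x_2)\}.
$$

Put $A_i=\min_{j\ne i}A_{ij}$ and $B_i=\min_{j\ne i}B_{ij}$. A union bound gives, for all $t\ge0$,

$$
\mathbb P_i\{A_i(X_1)\le t\}\le(m-1)t,\qquad
\mathbb P_i\{B_i(X_2)\le t\}\le(m-1)t. \tag{9}
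$$

If $j$ beats $i$ at $(x_1,x_2)$, it does so on the entire product of the two events defining $A_{ij}(x_1)$ and $B_{ij}(x_2)$. By conditional independence, $\pi_iA_{ij}(x_1)B_{ij}(x_2)\le e_\infty$. Consequently,

$$
\text{for every }(x_1,x_2),\text{ at most one }i\text{ has }\pi_iA_i(x_1)B_i(x_2)>e_\infty. \tag{10}
$$

Fix $\delta\in(0,1)$ with $\delta^r>e_\infty$. Let $z_i(x_1)$ be the largest $a\in\{1,\ldots,r-1\}$ such that $A_i(x_1)>\delta^{r-a}$, or 0 if there is none. For any grade vector $z$, say that class $i$ *survives* at $(z,x_2)$ if

$$
\pi_iB_i(x_2)>\delta^{z_i}.
$$

A class of grade 0 never survives, and raising a grade preserves survival.

List $(i,a,j,b)$ as a conflict if there is some $x_2$ at which $i$ survives with grade $a$ and $j$ survives with grade $b$. A vector is then feasible exactly when it leaves at most one survivor for every $x_2$. If $i$ survives at $(z(x_1),x_2)$, then $\pi_iA_i(x_1)B_i(x_2)>\delta^r$. By (10), $z(x_1)$ is always feasible.

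The machine sends a maximal feasible vector above $z(X_1)$, chosen by a fixed rule. This takes at most $N(m,r)$ levels. The human outputs the survivor if there is one. When $Y=i$, an error requires $\pi_iB_i(X_2)\le\delta^{z_i(X_1)}$. Also, $z_i(X_1)=a$ implies $A_i(X_1)\le\delta^{r-1-a}$. By (9) and conditional independence,

$$
e_k\le\sum_{i=1}^m\pi_i\sum_{a=0}^{r-1}(m-1)\delta^{r-1-a}\cdot\frac{(m-1)\delta^a}{\pi_i}
=r\,m(m-1)^2\delta^{r-1}.
$$

Let $\delta^r$ decrease to $e_\infty$.

(b) Choose a list $\mathcal F$ of conflicts on $\{0,\ldots,r\}^m$ whose set $\mathcal M$ of maximal feasible vectors has more than $k$ elements. Put $\eta=1/(|\mathcal M|+|\mathcal F|)$, and let $Y$ be uniform.

Given $Y=i$, the machine observes each $z\in\mathcal M$ with probability $\eta\delta^{r-z_i}$. The human observes the conflict $(i,a,j,b)$ with probability $\eta\delta^{a-1}$ under class $i$, with probability $\eta\delta^{b-1}$ under class $j$, and never under other classes. With the remaining probability, each node observes a symbol that reveals $Y$. The observations are conditionally independent.

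Suppose the observations are $z$ and $(i,a,j,b)$. Feasibility gives $z_i<a$ or $z_j<b$. In the first case, a centralized rule can decide $j$ and incur error mass

$$
\frac{\eta^2}m\,\delta^{r-z_i+a-1}\le\frac{\eta^2}m\,\delta^r.
$$

The second case is symmetric. Summing over $\mathcal M\times\mathcal F$ gives $e_\infty\le\delta^r$.

Any $k$-level quantizer gives the same message to two distinct vectors $z,z'\in\mathcal M$. Their coordinatewise maximum is infeasible. After possibly exchanging them, some conflict $(i,a,j,b)$ has $z_i\ge a$ and $z'_j\ge b$. On seeing this conflict, the human cannot distinguish $\{Y=i,X_1=z\}$ from $\{Y=j,X_1=z'\}$. Each of these events occurs together with the conflict with probability at least $\eta^2\delta^{r-1}/m$. The human errs on at least one of them, so we may take $c=\eta^2/m$. ∎

**Theorem 3.** *For all $m\ge2$ and $k\ge1$,*

$$
\alpha(m,k)=1-\frac1r,\qquad r=\max\{s:N(m,s)\le k\}.
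$$

*In particular:*

- *Formula (1) holds for every even $m$, and $\alpha(3,k)=1-1/\lceil k/2\rceil$.*
- *For every $m$, $\alpha(m,k)=0$ if $k<M(m)$, and $\alpha(m,k)\ge1/2$ otherwise.*
- *For every fixed $m$, $1-\alpha(m,k)=\Theta(k^{-1/\lfloor m/2\rfloor})$ as $k\to\infty$.*
- *A black box has $\alpha(m,m)=1/2$ for $m\le4$, and $\alpha(m,m)=0$ for $m\ge5$.*

*Proof.* Theorem 2(a) gives the power $1-1/r$. By Theorem 2(b), a bound $e_k\le Ke_\infty^\alpha$ implies $c\delta^{r-1}\le K\delta^{r\alpha}$ for all small $\delta$, so $\alpha\le1-1/r$. The listed statements follow from (2) and Theorem 1. ∎

*Remark.* The message in Theorem 2 is a nested family of prediction sets $\{i:z_i\ge a\}$. For $r=2$, it is a single list of candidate classes, chosen so that the human can tell its members apart.

*Remark.* The failure of a black box can be nearly total, by the standard argument for the index problem (Kremer et al., 1999). Divide $m=g^2$ equally likely classes into $g$ groups of size $g$. The human sees the group of $Y$. The machine sees one candidate per group: $Y$ in its own group, and independent uniform candidates elsewhere. Then $e_\infty=0$. The candidates are independent, so the message carries on average at most $(\log k)/g$ information about each. Fano's inequality gives $e_k\ge1-(\log2+g^{-1}\log k)/\log g$, which tends to 1 when $k=m$.

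We close by relating the result to Chernoff information. Suppose the nodes receive $n$ conditionally independent copies of $(X_1,X_2)$, and the machine sends one $k$-level message in total. Let $E_k=\liminf_n-\frac1n\log e_k$. Let $C$ be the least Chernoff information between the laws of $(X_1,X_2)$ under two distinct classes.

**Theorem 4.** *If $k\ge N(m,r)$ with $r\ge2$, then $E_k\ge(1-1/r)C$ in every problem. If $k<(r+1)^{\lfloor m/2\rfloor}$ with $r\ge1$, then the infimum of $E_k/C$ over problems with $0<C<\infty$ is at most $1-1/(2r)$.*

*Proof.* The bound of Chernoff (1952), applied to each pair of classes, gives $e_\infty\le m^2\exp(-nC)$. The first claim follows from Theorem 2(a).

For the second, let $t=\lfloor m/2\rfloor$, take a uniform prior, and write the classes as $(g,s)\in\{1,\ldots,t\}\times\{0,1\}$. If $m$ is odd, the extra class is revealed to the human. In each copy, the machine sees $t$ independent bits. Bit $g$ is $s$ flipped with probability $\delta<1/2$, and the others are fair. The human sees $g$ and a copy of $s$ flipped independently with probability $\delta$. Then $C=-\log(4\delta(1-\delta))$.

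Let $2r$ divide $n$. For each $a\in\{0,1/r,\ldots,1\}^t$, fix a machine sequence in which, for every $g$, bit $g$ equals one in a fraction $a_g$ of the copies. Two such sequences share a message, and we may label them so that $a'_g\ge a_g+1/r$ for some $g$. Fix a human sequence with group $g$ and a fraction $1-a_g-1/(2r)$ of ones.

Together with this human sequence, the first machine sequence under class $(g,0)$ and the second under class $(g,1)$ each require at most $n(1-1/(2r))$ flips. The human cannot distinguish the two cases, so

$$
e_k\ge m^{-1}\,2^{-(t+1)n}\,\delta^{\,n(1-1/(2r))}.
$$

Let $n\to\infty$ and then $\delta\to0$. ∎

## 4. Related Work in Distributed Detection and Extremal Graph Theory

The model and the question come from Varshney et al. (2018). Their comparison is qualitative and binary, and our proofs do not use it. The classical theory describes the form of optimal local rules (Tsitsiklis, 1993), and Tarighati and Jaldén (2014) design multiclass tandems with multi-bit messages. Han and Kobayashi (1989) and Xu and Huang (2022) study error exponents under very short messages for given pairs of hypotheses. We are not aware of an earlier determination of $\alpha(m,k)$. The square-root bound for $m=k=2$ also follows from the elementary inequality $\min(ab,cd)\ge\min(a,c)\min(b,d)$.

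The closest distribution-free results measure other losses. Kartowsky and Tal (2017) show that the worst additive loss of mutual information under $k$-level quantization has order $k^{-2/(m-1)}$. A bound of that kind does not vanish with $e_\infty$. Pensia et al. (2023) prove sharp reverse data processing inequalities for two hypotheses. They also show that quantizing each sample can raise the sample complexity of $m$-ary testing from logarithmic to linear in $m$. Our problem has one message and a receiver with private information, and it is governed by the dimension $\lfloor m/2\rfloor$.

Several ingredients have precedents. Sending independent sets to a receiver with side information goes back to Witsenhausen (1976) and Orlitsky and Roche (2001). Multiplying independent p-values is Fisher's (1932) method. Nested sets built from class-conditional p-values are familiar from conformal prediction (Vovk et al., 2005), and De Toni et al. (2024) optimize prediction sets for human experts.

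Lemma 1 continues the work of Moon and Moser (1965), of Hujter and Tuza (1993) on triangle-free graphs, and of Palmer and Patkós (2022), who interpolate between the two. Applied to the graph in Theorem 1, such bounds are exponential in $mr$. Our use of a weighted measure to analyze branching follows the general approach of Fomin et al. (2009). The equations for maximal vectors resemble those defining the tight span of an $m$-point metric, whose dimension is at most $\lfloor m/2\rfloor$ (Dress, 1984). Here the constraints are arbitrary monotone ones, and an exact count is required.

## 5. Limitations and Conclusion

We have shown that a human–machine tandem needs exactly $N(m,r)$ levels to guarantee the power $1-1/r$ of the centralized error. This is the Moon–Moser number for $r=2$, and it is $r^{m/2}$ for even $m$ and $r\ge3$. From five classes on, a message richer than a label is necessary for any guarantee of this form.

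Some constants remain open. For odd $m\ge5$ and $r\ge3$, our general bounds on $N(m,r)$ differ by a factor of order $\min\{\sqrt r,m\}$. The prefactor in Theorem 2(a) has not been optimized. For repeated observations from a fixed source and even $m$, Theorem 4 leaves a factor of two in the fraction of the exponent that is lost.

Conditional independence cannot be dropped. If the machine sees a long random bit string, the human sees a random position, and $Y$ is the bit at that position, then $e_\infty=0$ while $e_k$ approaches $1/2$ for fixed $k$.

Finally, the codebook depends on the human's likelihoods, and the number of levels is only one aspect of interpretability. We have not addressed learning such a codebook from finite data, or whether people use graded lists of candidates as well as the optimal rule does.
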